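\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Sparse Polynomial Models Without Orthogonalization:\\ Thresholds and Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for sparse Volterra and polynomial models are proved after orthogonalizing the monomials, whereas $\ell_1$ estimators are commonly run on the monomials themselves. This paper asks how many measurements that shortcut costs. For independent bounded inputs, the answer is governed by an explicit function of the input moments. If it is below 2, basis pursuit on the monomials recovers every $s$-sparse polynomial of a given order in $L$ variables from $\mathcal{O}(s\log^4L)$ samples. If it is above 2, polynomially more samples are necessary. For the uniform input on $[-1,1]$, the scaling is linear in $s$ through order five and becomes $s^{3/2}$ at order six. At high orders the exponent of $s$ is $(1+\mu)/(1-\mu)$, where $\mu<1$ is the largest moment in magnitude. This exponent is asymptotically exact when $s$ is a large power of $L$, and is correct within an absolute factor for the worst $L$. It equals 2 for the uniform input, and the allele odds for binary genetic markers. The lower bounds also hold for Volterra filters, and for the Lasso with any tuning parameter.
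\end{abstract}

\section{Introduction}
Polynomial expansions are used to describe amplifiers, loudspeakers, neuronal circuits, and interactions among genes. An expansion of order $P$ in $L$ inputs has about $L^P$ coefficients, of which only a few, say $s$, are typically active. Basis pursuit and the Lasso are therefore natural estimators.

Kekatos and Giannakis \cite{KG} established restricted isometry properties (RIP) for such models. Monomials are correlated even when the inputs are independent, so their analysis passes to orthonormal polynomials. In the linear-quadratic case they argue that this step is needed only for the proofs, and they list higher orders as future work. Schaeffer, Tran, and Ward \cite{STW} formulate basis pursuit in both the monomial and the Legendre basis, and prove recovery for the latter. After orthogonalization, $\mathcal{O}(s\log^4L)$ independent samples suffice at every fixed order \cite{Ra}.

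The $\ell_1$ norm, however, depends on the basis. Approximate dependencies among Gaussian regressors are known to defeat the Lasso \cite{KKMR1}, and rescaling can sometimes repair it \cite{KKMR2}. To our knowledge, the effect of the dependencies built into the monomials has not been quantified. Is orthogonalization only a device of the analysis, and if not, what is the price of omitting it? Section \ref{sec:problem} makes the question precise.

The first contribution, in Section \ref{subsec:linear}, is a moment criterion for the sample size to remain linear in $s$. It covers every order and every bounded input, and is necessary and sufficient apart from its boundary case. It confirms the assertion of \cite{KG} for basis pursuit in the linear-quadratic regression model, and shows that the assertion does not extend to order six.

The second contribution, in Section \ref{subsec:exponent}, identifies the exponent $(1+\mu)/(1-\mu)$ reached at high orders. The problem is reduced to locating the coefficients of a univariate polynomial with a multiple zero. Linear programs of a similar kind were treated by complex analysis for population recovery in \cite{MS}, \cite{PSW}, and we follow that approach. Arbitrary supports are handled by a multiscale decision tree, in the spirit of the fingerprints of \cite{KW} and the partial identification of \cite{WY}. The third contribution determines the exponent at each finite order within an absolute factor. It uses polynomials from the study of approximate degree \cite{NS}, \cite{Sp}. Section \ref{sec:examples} specializes the results, and Section \ref{sec:conclusions} lists what remains open.

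\emph{Notation:} Vectors and matrices are boldface, and $[L]:=\{1,\ldots,L\}$. The vector $\bh_\cS$ agrees with $\bh$ on $\cS$ and is zero elsewhere; $1[\cdot]$ is an indicator. Positive constants $c,C$ may change between lines and depend on all fixed parameters, including $P$, but never on $s$, $L$, or $N$. Constants $c_\epsilon$ depend on $\epsilon$ alone.

\section{Problem Formulation and Motivation}\label{sec:problem}
\subsection{Regression and Volterra Models}
Fix an order $P\geq2$ and a cap $D\in\{1,2,\ldots,\infty\}$ on the degree of each input. The multilinear model has $D=1$, and the full polynomial model has $D=\infty$. Let $x$ be a bounded random variable whose support has more than $d$ points for every finite $d\leq D$. Given weights $w_0=1$ and $w_d>0$, put
\[
u_d(x):=x^d/w_d,\qquad m_d:=\E[u_d(x)].
\]
Unit weights give the plain monomials. For $L\geq2$, the regressors are $u_\alpha:=\prod_{i=1}^Lu_{\alpha_i}(x_i)$, where $\alpha$ ranges over the $M\leq(L+1)^P$ multi-indices with $\alpha_i\leq D$ and $\sum_i\alpha_i\leq P$. Write $\supp\alpha:=\{i:\alpha_i>0\}$ and $f_\bh:=\sum_\alpha h_\alpha u_\alpha$. Expectations of polynomials refer to independent copies $x_1,\ldots,x_L$ of $x$.

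The $n$-th row of the $N\times M$ matrix $\bX$ lists the regressors at $(x_1(n),\ldots,x_L(n))$. Two designs are considered:
\begin{description}
\item[(d1)] \emph{regression}, where all $x_i(n)$ are independent copies of $x$; and
\item[(d2)] \emph{Volterra}, where $x_i(n)=x(n-i)$ for one sequence of independent copies of $x$.
\end{description}
Upper bounds on the sample size will refer to (d1). Lower bounds will hold for both designs.

\subsection{Raw and Orthogonalized Basis Pursuit}
Given $\by=\bX\bh_o$, \emph{raw basis pursuit} solves
\begin{equation}\label{eq:bp}
\min_\bh\{\|\bh\|_1:~\bX\bh=\by\}.
\end{equation}
Let $N^*(s,L)$ be the least $N$ for which, with probability at least $1/2$, every $s$-sparse $\bh_o$ is the unique solution. This event is equivalent to the null space property \cite[Ch.~4]{FR}
\begin{equation}\label{eq:nsp}
\|\bh_\cS\|_1<\|\bh_{\cS^c}\|_1\quad\text{for all }\bh\in\ker\bX\setminus\{\mathbf 0\}\text{ and }|\cS|\leq s.
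\end{equation}
The \emph{sample exponent} $\omega_P$ is the infimum of those $\omega$ for which $N^*(s,L)\leq Cs^\omega\log^4L$ holds under (d1) for all $s$ and $L$. Since $N^*\geq s$ when $s\leq M$, we have $\omega_P\geq1$.

Let $\psi_0=1,\psi_1,\ldots$ be the orthonormal polynomials of $x$, let $\psi_\alpha$ be their products, and let $\tilde\bX$ be the associated regression matrix. Then $f_\bh=\sum_\alpha\tilde h_\alpha\psi_\alpha$, where $\tilde\bh=\bT\bh$ and $\bX=\tilde\bX\bT$. Each column of $\bT$ and of $\bT^{-1}$ has at most $2^P$ nonzero entries, all bounded by $C$. Hence, both matrices have $\ell_1\to\ell_1$ norm at most $C$.

The $\psi_\alpha$ form a bounded orthonormal system. By \cite[Thms.~4.4 and 8.4]{Ra}, restated as \cite[Thm.~2]{KG}, if $N\geq Ck\log^4L$ under (d1), then with probability at least $1/2$
\begin{equation}\label{eq:rip}
\tfrac12\|\mathbf z\|_2^2\leq N^{-1}\|\tilde\bX\mathbf z\|_2^2\leq\tfrac32\|\mathbf z\|_2^2\quad\text{for all $k$-sparse }\mathbf z.
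\end{equation}
Because $\bT\bh_o$ is $2^Ps$-sparse, basis pursuit on $\tilde\bX$ always has exponent one. Any excess of $\omega_P$ over one is thus due to the choice of basis.

\subsection{A Motivating Example}
Take $x\sim\mathcal U[-1,1]$, three disjoint blocks $I_1,I_2,I_3$ of $v$ inputs each, and
\[
f=\prod_{p=1}^3\Big(\frac1v\sum_{i\in I_p}x_i^2-\frac13\Big).
\]
This polynomial is nearly zero, since $\E[f^2]$ is of order $v^{-3}$. Its $\mathcal O(v^2)$ terms of degree at most four have $\ell_1$ norm $37/27$, while the remaining terms have $\ell_1$ norm one. A model with $s$ of order $v^2$ therefore has a dense approximation that is cheaper in $\ell_1$. It will be seen that \eqref{eq:bp} cannot reject that approximation before $N$ is of order $v^3$.

\section{Identifiability Without Orthogonalization}
\subsection{Criteria for Success and Failure}
Two lemmas remove the randomness from the problem. The first one relies on the following notion.

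\begin{definition}[Shield]
Let $\cE$ be a nonempty family of subsets of $[L]$ that is closed under taking subsets. Put
\[
\cV(\cE):=\{\bh:~\tilde h_\alpha=0\text{ whenever }\supp\alpha\in\cE\}.
\]
The family $\cE$ is a $\rho$-shield for $\cS$ if $\|\bh_\cS\|_1\leq\rho\|\bh_{\cS^c}\|_1$ for all $\bh\in\cV(\cE)$.
\end{definition}

\begin{lemma}[Success]\label{le:success}
Fix $\rho<1$. If every $\cS$ with $|\cS|\leq s$ has a $\rho$-shield with at most $E$ members, then \eqref{eq:rip} with $k\geq CE$ implies \eqref{eq:nsp}. In particular, $N^*\leq CE\log^4L$.
\end{lemma}
\begin{IEEEproof}
Let $\cE$ shield $\cS$, and put $\cJ:=\{\alpha:\supp\alpha\in\cE\}$, so that $|\cJ|\leq2^PE\leq k$. Take a nonzero $\bh\in\ker\bX$, and split $\tilde\bh$ into blocks of $k$ entries by decreasing magnitude. The $\ell_2$ norms of the blocks after the first sum to at most $\|\tilde\bh\|_1/\sqrt k$. Since $\tilde\bX\tilde\bh=\mathbf0$, \eqref{eq:rip} bounds the $\ell_2$ norm of the first block by $\sqrt{3/k}\,\|\tilde\bh\|_1$. Hence $\|\tilde\bh_\cJ\|_1\leq\sqrt{3|\cJ|/k}\,\|\tilde\bh\|_1$.

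For large enough $C$, the vector $\be:=\bT^{-1}\tilde\bh_\cJ$ thus satisfies $\|\be\|_1\leq\xi\|\bh\|_1$ with $\xi:=(1-\rho)/3$. As $\bh-\be\in\cV(\cE)$, we have $\|\bh_\cS\|_1\leq\rho\|\bh_{\cS^c}\|_1+\|\be\|_1$. It follows that $(1-\xi)\|\bh_\cS\|_1\leq(\rho+\xi)\|\bh_{\cS^c}\|_1$, which gives \eqref{eq:nsp}.
\end{IEEEproof}

Conversely, a polynomial of small mean square can be corrected to an exact null vector. The correction uses an $\ell_1$ quotient property in the sense of \cite{Wo}.

\begin{lemma}[Failure]\label{le:failure}
Let $\bh$ and $\cS$ be deterministic, with $\gamma:=\|\bh_\cS\|_1-\|\bh_{\cS^c}\|_1>0$. Suppose that
\[
N\leq c\min\big\{\gamma^2/\E[f_\bh^2],~(L/\log L)^{P/2}\big\}
\]
where $c$ does not depend on $\bh$ or $\cS$. Under (d1) or (d2), with probability at least $3/4$ there is a $\mathbf g$ with $\bX\mathbf g=\bX\bh_\cS$ and $\|\mathbf g\|_1\leq\|\bh_\cS\|_1-\gamma/2$.
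\end{lemma}
\begin{IEEEproof}
By taking $c$ small we may assume that $L$ is large. Choose disjoint blocks $I_1,\ldots,I_P$ of $l:=\lfloor L/P\rfloor$ inputs. Let $\mathbf Z$ contain the $l^P$ columns $\prod_p\psi_1(x_{i_p})$ of $\tilde\bX$ with $i_p\in I_p$. The matrix $\mathbf K:=l^{-P}\mathbf Z\mathbf Z^T$ has entries
\[
K_{nn'}=\prod_{p=1}^P\Big(\frac1l\sum_{i\in I_p}\psi_1(x_i(n))\,\psi_1(x_i(n'))\Big).
\]
For $n=n'$, the summands are bounded, independent, and of mean one. For $n\neq n'$, they are bounded martingale differences in both designs when listed by decreasing $i$. Apply the Azuma--Hoeffding inequality and a union bound over the $PN^2\leq PL^P$ factors. With probability $7/8$, each factor is within $\Delta:=C\sqrt{\log L/L}$ of $1[n=n']$. Ger\v{s}gorin's theorem then gives $\lambda_{\min}(\mathbf K)\geq(1-\Delta)^P-N\Delta^P\geq1/2$.

Put $\mathbf r:=\bX\bh$. By Markov's inequality, $\|\mathbf r\|_2^2\leq8N\E[f_\bh^2]$ with probability $7/8$. The vector $\mathbf z:=l^{-P}\mathbf Z^T\mathbf K^{-1}\mathbf r$ satisfies $\mathbf Z\mathbf z=\mathbf r$ and
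\[
\|\mathbf z\|_1^2\leq l^P\|\mathbf z\|_2^2=\mathbf r^T\mathbf K^{-1}\mathbf r\leq2\|\mathbf r\|_2^2.
\]
Pad $\mathbf z$ with zeros and let $\be:=\bT^{-1}\mathbf z$. Then $\bX\be=\bX\bh$, and $\|\be\|_1\leq\gamma/2$ for small $c$. Take $\mathbf g:=\be-\bh_{\cS^c}$.
\end{IEEEproof}

\begin{remark}
The failure concerns one fixed model, $\bh_o=\bh_\cS$. For every $\lambda>0$, a minimizer of $\frac12\|\bX(\bh_o-\mathbf z)\|_2^2+\lambda\|\mathbf z\|_1$ has $\ell_1$ norm at most $\|\mathbf g\|_1$. Thus, the Lasso errs by at least $\gamma/2$ in $\ell_1$ however it is tuned. In all the constructions below, $\gamma$ is a constant fraction of $\|\bh_o\|_1$. They also apply, at one order higher, when the intercept is unpenalized, since multiplying $f_\bh$ by a spare input removes its constant term.
\end{remark}

\subsection{The Threshold for Linear Scaling}\label{subsec:linear}
Shields can be recognized by a local test.

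\begin{lemma}\label{le:local}
Let $\rho\leq1$, and let $\cE$ be a nonempty family, closed under subsets, that contains $\supp\alpha$ for all $\alpha\in\cS$. Suppose that for every $\alpha$ with $\supp\alpha\notin\cE$ there is a $B\subseteq\supp\alpha$ with $B\notin\cE$ and $\prod_{i\in B}(1+|m_{\alpha_i}|)\leq1+\rho$. Then $\cE$ is a $\rho$-shield for $\cS$.
\end{lemma}
\begin{IEEEproof}
Let $\cJ:=\{\alpha:\supp\alpha\in\cE\}$. The sets $\{u_\alpha\}_{\alpha\in\cJ}$ and $\{\psi_\alpha\}_{\alpha\in\cJ}$ have the same span; let $\Pi$ be the orthogonal projection onto it. For $\alpha\notin\cJ$, the polynomial
\[
\prod_{i\in B}\big(u_{\alpha_i}(x_i)-m_{\alpha_i}\big)\prod_{i\notin B}u_{\alpha_i}(x_i)
\]
involves only $\psi_\beta$ with $\supp\beta\supseteq B$, so $\Pi$ annihilates it. Expanding the product writes $\Pi u_\alpha$ as a combination of terms $\Pi u_\beta$ with smaller supports and total absolute weight at most $\rho$. By induction on the support size, the coefficients of $\Pi u_\alpha$ in the basis $\{u_\beta\}$ have $\ell_1$ norm at most $\rho$. For $\bh\in\cV(\cE)$, the identity $\Pi f_\bh=0$ now yields $\|\bh_\cJ\|_1\leq\rho\|\bh_{\cJ^c}\|_1$. Finally, $\cS\subseteq\cJ$.
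\end{IEEEproof}

The quantity that decides between linear and superlinear scaling is
\begin{equation}\label{eq:Lambda}
\Lambda_P:=\max\Big\{\prod_{p=1}^t(1+|m_{d_p}|):~t\geq1,~1\leq d_p\leq D,~\sum_{p=1}^td_p\leq P\Big\}.
\end{equation}

\begin{theorem}[Moment criterion]\label{th:threshold}
(a) If $\Lambda_P<2$, then $N^*\leq Cs\log^4L$.

(b) If a product with $t$ factors in \eqref{eq:Lambda} exceeds 2, then
\[
N^*\geq c\min\{s^{t/(t-1)},~L/\log L\}
\]
where the first term is omitted for $t=1$. Hence, $\Lambda_P>2$ implies $\omega_P\geq P/(P-1)$.
\end{theorem}
\begin{IEEEproof}
For (a), let $\cE$ consist of all subsets of the supports of members of $\cS$, so that $|\cE|\leq2^Ps$. Lemma \ref{le:local} applies with $B=\supp\alpha$ and $\rho=\Lambda_P-1$, and Lemma \ref{le:success} gives the bound.

For (b), take disjoint blocks $I_1,\ldots,I_t$ of $v$ inputs, and define $\bh$ by
\[
f_\bh=\prod_{p=1}^t\Big(\frac1v\sum_{i\in I_p}u_{d_p}(x_i)-m_{d_p}\Big).
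\]
Then $\E[f_\bh^2]\leq Cv^{-t}$. Let $\cS$ index the terms that miss at least one block. There are at most $2^tv^{t-1}$ of them, and just one if $t=1$. Moreover, $\|\bh_{\cS^c}\|_1=1$ and $\gamma=\prod_p(1+|m_{d_p}|)-2>0$. Choose $v=\lceil CN^{1/t}\rceil$ with $C$ large. If $N$ is below the stated bound with $c$ small, then $tv\leq L$, $|\cS|\leq s$, and Lemma \ref{le:failure} applies.
\end{IEEEproof}

\subsection{The Exponent Beyond the Threshold}\label{subsec:exponent}
If $|m_d|>1$ for some $d\leq\min\{D,P\}$, Theorem \ref{th:threshold} shows that even a constant function requires $cL/\log L$ samples. If all the $m_d$ with $1\leq d\leq D$ vanish, then $\omega_P=1$. Assume henceforth that
\[
\mu:=\sup_{1\leq d\leq D}|m_d|\in(0,1),\qquad\text{and put}\qquad\kappa:=\frac{1+\mu}{1-\mu}.
\]
Taking all sets of at most $P$ active inputs as a shield gives only $\omega_P\leq P$. The next theorem, proved in the Appendix, shows that the exponent in fact saturates.

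\begin{theorem}[Exponent at high orders]\label{th:limit}
Let $\epsilon\in(0,1)$.

(a) For every $\theta>0$ there is a $P_0$ such that $N^*\geq cs^{(1-\epsilon)\kappa}$ whenever $P\geq P_0$ and $L\geq s^\theta$.

(b) For all $P$, $s$, and $L$, it holds that $N^*\leq Cs^{(1+\epsilon)\kappa}\min\{s,L\}^{c_\epsilon\kappa}\log^4L$.
\end{theorem}

When $s=L^r$, the middle factor in (b) is $s^{c_\epsilon\kappa/r}$, so the two bounds meet:
\begin{equation}\label{eq:limit}
\lim_{r\to\infty}~\lim_{P\to\infty}~\limsup_{L\to\infty}~\frac{\log N^*(L^r,L)}{\log L^r}=\frac{1+\mu}{1-\mu}.
\end{equation}
The same holds with $\liminf$ in place of $\limsup$. The limit in $P$ exists because $N^*$ is nondecreasing in $P$.

The last result, also proved in the Appendix, describes the approach to saturation. Its hypothesis holds for every multilinear model, and for plain monomials of any input in $[-1,1]$.

\begin{theorem}[Exponent at every order]\label{th:order}
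If the supremum defining $\mu$ is attained at some $d\leq2$, then for absolute constants $c_1,c_2>0$
\[
c_1\min\{\sqrt P,\kappa\}\leq\omega_P\leq c_2\min\{\sqrt P,\kappa\}.
\]
\end{theorem}

The models used for this lower bound contain no interaction terms. Merely offering interactions to the estimator can therefore make an additive model cost an arbitrarily large power of $s$.

\section{Worked Examples}\label{sec:examples}
\subsection{Uniformly Distributed Input}
\begin{corollary}
For plain monomials of $x\sim\mathcal U[-1,1]$, $\omega_P=1$ if $P\leq5$, $\omega_6=3/2$, and the limit in \eqref{eq:limit} equals 2.
\end{corollary}
\begin{IEEEproof}
Here $m_d=1/(d+1)$ for even $d$, and $m_d=0$ for odd $d$. Thus $\mu=1/3$ and $\Lambda_P=(4/3)^{\lfloor P/2\rfloor}$. Theorems \ref{th:threshold} and \ref{th:limit} give everything except $\omega_6\leq3/2$.

Start from the family used for Theorem \ref{th:threshold}(a). Its two-element members form a graph with $\mathcal O(s)$ edges, and hence $\mathcal O(s^{3/2})$ triangles. Add these triangles to obtain $\cE$. If $x_i^2x_j^2x_k^2$ has support outside $\cE$, one of its pairs is outside $\cE$ and can serve as $B$. For any other monomial of degree at most six, $B=\supp\alpha$ gives a product of at most $16/9$. Lemmas \ref{le:local} and \ref{le:success} apply with $\rho=7/9$.
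\end{IEEEproof}

Scaling the regressors to unit mean square makes matters worse. With $w_d^2=\E[x^{2d}]$ one finds $\mu=\sqrt5/3$. Linear scaling is then lost at order four, and $\kappa\approx6.85$. On the other hand, for any input in $[-1,1]$ the weights $w_d=w^d$ give $\Lambda_P\leq(1+1/w)^P$. Choosing $w>1/(2^{1/P}-1)$ therefore restores linear scaling without orthogonalization.

\subsection{Binary Genetic Markers}
Consider the multilinear model with unit weights and markers $x\in\{\pm1\}$, where the more common allele has frequency $p\in(1/2,1)$. Then $\mu=2p-1$, and the threshold for linear scaling is $(2p)^P=2$. The exponent in \eqref{eq:limit} is the odds $p/(1-p)$.

\begin{corollary}
For pairwise interactions, $\omega_2=1$ if $p<1/\sqrt2$, and $\omega_2=2$ if $p>1/\sqrt2$.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{th:threshold}, only $\omega_2\leq2$ remains. Let $\cE$ contain all sets of at most two markers occurring in $\cS$. Apply Lemmas \ref{le:local} and \ref{le:success} with $\rho=\mu$, taking for $B$ a single marker that does not occur in $\cS$.
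\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Orthogonalization is dispensable for basis pursuit when $\Lambda_P<2$, and omitting it costs a polynomial factor when $\Lambda_P>2$. At high orders, the exponent is governed by $(1+\mu)/(1-\mu)$.

Several points are not settled here. For unrestricted $L$, the results place $\lim_P\omega_P$ between $\kappa$ and an absolute multiple of $\kappa$; whether it equals $\kappa$ is open. The boundary case $\Lambda_P=2$ is not covered, and the dependence of the constants on $P$ has not been tracked. For Volterra filters, the lower bounds hold as stated, while upper bounds require combining Lemma \ref{le:success} with an RIP result for that design, such as \cite[Thm.~1]{KG}.

\appendix
Three lemmas are developed first, and Theorems \ref{th:limit} and \ref{th:order} are then deduced. The first lemma turns a univariate polynomial into a hard model.

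\begin{lemma}[Multiple zeros]\label{le:zero}
Let $m:=|m_d|>0$ and let $r\geq1$ be an integer. Let $H(z)=\sum_na_nz^n$ be a fixed real polynomial of degree at most $P/d$, with a zero of order at least $k\geq1$ at $m$. If $\sum_{n\leq r}|a_n|>\sum_{n>r}|a_n|$, then
\[
N^*\geq c\min\{s^{k/r},~L^k,~(L/\log L)^{P/2}\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $v:=\min\{L,\lfloor s^{1/r}\rfloor-1\}$. The claim is trivial if $v<\deg H$. Otherwise, let $z_i:=\sign(m_d)u_d(x_i)$. Let $e_n$ and $\bar e_n$ be the averages of $\prod_{i\in A}z_i$ and $\prod_{i\in A}(z_i-m)$, respectively, over the $n$-element sets $A\subseteq[v]$. Since $e_n=\sum_j\binom njm^{n-j}\bar e_j$, we may define $\bh$ by
\[
f_\bh:=\sum_na_ne_n=\sum_{j\geq k}\frac{H^{(j)}(m)}{j!}\,\bar e_j.
\]
The $\bar e_j$ are orthogonal with $\E[\bar e_j^2]=\var(u_d)^j/\binom vj$. Hence $\E[f_\bh^2]\leq Cv^{-k}$. Let $\cS$ index the terms of $f_\bh$ in at most $r$ inputs, so that $|\cS|\leq(v+1)^r\leq s$. The $e_n$ have disjoint sets of terms and coefficient norm one. Lemma \ref{le:failure} thus applies with $\gamma=\sum_{n\leq r}|a_n|-\sum_{n>r}|a_n|$.
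\end{IEEEproof}

The upper bounds are built from the dual objects.

\begin{lemma}[Damping polynomials]\label{le:damp}
Let $\epsilon,\eta\in(0,1]$ and let $j\geq0$ be an integer. There is a polynomial $q$ with $q(0)=1$ such that
\begin{gather}
\mu^n|q(n)|\leq\eta\,\frac{j!\,n!}{(j+n+1)!},\qquad n=1,\ldots,P\label{eq:damp}\\
j+\deg q\leq\sigma_1j+\sigma_2\log(2/\eta).\label{eq:degree}
\end{gather}
One may take either (i) $\sigma_1=(1+\epsilon)\kappa$ and $\sigma_2=c_\epsilon\kappa$; or (ii) $\sigma_1=\sigma_2=c_0\sqrt P$ with $c_0$ absolute.
\end{lemma}
\begin{IEEEproof}
For (i), choose $y>0$, depending only on $\epsilon$, with $y\leq(2+\epsilon)\tanh(y/2)$. Let $k$ be the least integer with
\begin{equation}\label{eq:k}
2k\tanh(y/2)/\kappa\geq y(j+1)+\log\big(4(j+1)^2/\eta\big).
\end{equation}
Then $k-1\leq(1+\epsilon)\kappa j+c_\epsilon\kappa\log(2/\eta)$.

Let $\mathcal H$ be the space of real polynomials $H=\sum_na_nz^n$ of degree at most $j+P$ that are divisible by $(z-\mu)^k$. For $H\in\mathcal H$, let $U$ and $U'$ be the sums of $|a_n|/(n+1)$ over $n\leq j$ and over $n>j$. The primitive $G(z):=\int_\mu^zH$ is bounded by $2(U+U')$ on the unit disc, and is divisible by $(z-\mu)^k$. By the maximum principle,
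\[
|G(z)|\leq2(U+U')\Big|\frac{z-\mu}{1-\mu z}\Big|^k,\qquad|z|\leq1.
\]
On $|z|=e^{-y}$, the fraction has modulus at most $\zeta:=(e^{-y}+\mu)/(1+\mu e^{-y})$, and
\[
\log\frac1\zeta\geq2\,\frac{1-\zeta}{1+\zeta}=\frac{2\tanh(y/2)}\kappa.
\]
Cauchy's estimate for the coefficients of $G$, together with \eqref{eq:k}, gives
\[
U\leq2(j+1)e^{y(j+1)}\zeta^k(U+U')\leq\frac\eta{2(j+1)}(U+U').
\]
Therefore $|a_j|\leq(j+1)U\leq\eta U'$ on $\mathcal H$.

By the Hahn--Banach theorem, there are numbers $b_n$ with $|b_n|\leq\eta/(n+1)$ such that $a_j+\sum_{n>j}b_na_n=0$ on $\mathcal H$. A functional vanishing on $\mathcal H$ is a combination of $H(\mu),\ldots,H^{(k-1)}(\mu)$. It thus has the form $\sum_na_n\mu^nQ(n)$ for a polynomial $Q$ with $\deg Q\leq k-1$. Here $Q$ vanishes at $0,\ldots,j-1$, and $Q(j)=\mu^{-j}$. Write $Q(j+n)=\mu^{-j}\binom{j+n}jq(n)$. Then $q(0)=1$, $j+\deg q\leq k-1$, and the bound on $b_{j+n}$ is \eqref{eq:damp}.

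For (ii), let $T_l$ be the Chebyshev polynomial of degree $l:=\lceil2\sqrt P\rceil$, and put
\[
g(n):=\frac{P\,[1-T_l(1-2n/P)]}{2l^2n}.
\]
This polynomial has degree at most $2\sqrt P$. It satisfies $g(0)=1$, and $|g(n)|\leq1/(4n)$ for $1\leq n\leq P$. Since $(j+n+1)!/(j!\,n!)\leq(n+2)^{j+1}\leq(4n)^{j+1}$, one can take $q:=g^{\,j+1+\lceil\log(1/\eta)\rceil}$.
\end{IEEEproof}

\begin{lemma}[Shields for arbitrary supports]\label{le:tree}
Let $\epsilon\in(0,1]$, and let $\sigma_1,\sigma_2\geq1$ be either pair in Lemma \ref{le:damp}. Every $\cS$ with $1\leq|\cS|\leq s$ has a $\max\{\frac12,\mu\}$-shield with at most $Cs^{(1+\epsilon)\sigma_1}\min\{s,L\}^{c_\epsilon\sigma_2}$ members.
\end{lemma}
\begin{IEEEproof}
Let $\cF:=\{\supp\alpha:\alpha\in\cS\}$, let $V_0$ be the union of its members, and put $v:=\max\{|V_0|,2\}\leq P\min\{s,L\}$. Define $\tau_t:=(1+\epsilon)^{-t}\log v$, and let $t_*$ be the least integer with $(1+\epsilon)^{t_*}\geq P$. Let $q_{t,j}$ be the polynomial of Lemma \ref{le:damp} for $\eta=\eta_t:=2^{-t-2}$.

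\emph{Step 1: A decision tree.} The following procedure asks whether certain inputs belong to an unknown set. It keeps the set $Y$ of inputs answered ``yes,'' initially empty. Write $\cF_Y:=\{A\in\cF:A\supseteq Y\}$. Stage $t=1,\ldots,t_*$ scans the inputs $i\in V_{t-1}$ in increasing order.
\begin{itemize}
\item If $|\cF_{Y\cup\{i\}}|>e^{-\tau_t}|\cF_Y|$, no question is asked, and $i$ is placed in $V_t$.
\item Otherwise, $i$ is queried. It is added to $Y$ upon ``yes,'' and placed in a set $W_t$ upon ``no.''
\end{itemize}
In the end, $Y,W_1,\ldots,W_{t_*},V_{t_*}$ partition $V_0$.

Run the procedure with truthful answers about $A\in\cF$, and let $j_t$ count the ``yes'' answers of stage $t$. Then
\begin{equation}\label{eq:tree}
\sum_tj_t\tau_t\leq\log s,\qquad|V_t|\leq P(P+1)e^{\tau_t}.
\end{equation}
Indeed, each ``yes'' in stage $t$ shrinks $\cF_Y$ by a factor of at least $e^{\tau_t}$, and $A$ always remains in $\cF_Y$. For the second bound, $Y$ takes at most $P+1$ values. Members of $\cF$ have at most $P$ elements, so for each $Y$ at most $Pe^{\tau_t}$ inputs meet the condition for entering $V_t$.

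Using the sets produced by this run, define for $B\subseteq[L]$
\[
R_A(B):=1[B\cap V_{t_*}\subseteq A]\,\prod_{t=1}^{t_*}q_{t,j_t}(|B\cap W_t|).
\]
Note that $R_A(A)=1$.

\emph{Step 2: A summation bound.} We claim that every $B\subseteq V_0$ with $|B|\leq P$ satisfies
\begin{equation}\label{eq:sum}
\sum_{A\in\cF,~A\subsetneq B}\mu^{|B\setminus A|}\,|R_A(B)|\leq\frac13.
\end{equation}
Consider all answer sequences in which only elements of $B$ receive ``yes.'' Fix the history before stage $t$. For each continuation through that stage, let $j$ and $n$ count the elements of $B$ receiving ``yes'' and ``no'' in it. If each queried element of $B$ independently receives ``yes'' with probability $z$, the continuation has probability $z^j(1-z)^n$. These probabilities sum to one, as in Tuza's set-pair argument \cite{Tu}. Integrating over $z\in[0,1]$ gives
\[
\sum_{\text{continuations}}\frac{j!\,n!}{(j+n+1)!}=1.
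\]
Give each continuation the weight $\mu^n|q_{t,j}(n)|$. Exactly one has $n=0$, so by \eqref{eq:damp} the weights sum to at most $1+\eta_t$. Weigh a complete sequence by the product over its stages. The total weight is at most $\prod_t(1+\eta_t)\leq e^{1/4}<4/3$. The sequence that is truthful about $B$ has weight one, so the others contribute at most $1/3$.

Now let $A\in\cF$ with $A\subsetneq B$ and $R_A(B)\neq0$. Its truthful sequence is among those considered. That sequence determines $A$, since $A=Y\cup(B\cap V_{t_*})$. Also, the nonempty set $B\setminus A$ is the disjoint union of the sets $B\cap W_t$. The sequence is therefore not truthful about $B$, and its weight is $\mu^{|B\setminus A|}|R_A(B)|$. This proves \eqref{eq:sum}.

\emph{Step 3: The family and its size.} As a function of $B$, $R_A(B)$ is a linear combination of indicators $1[Z\subseteq B]$, where $Z\subseteq V_0\setminus A$ and $|Z\cap W_t|\leq\deg q_{t,j_t}$ for all $t$. Let $\cE$ consist of all subsets of the sets $A\cup Z$, over $A\in\cF$ and all such $Z$ with $|A\cup Z|\leq P$.

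Since $W_t\subseteq V_{t-1}$, \eqref{eq:tree} bounds the number of these $Z$ for a given $A$ by
\[
C\exp\Big(P\tau_{t_*}+\sum_t\tau_{t-1}\deg q_{t,j_t}\Big).
\]
Here $P\tau_{t_*}\leq\log v$. By \eqref{eq:degree}, \eqref{eq:tree}, and the geometric decay of $\tau_t$,
\[
\sum_t\tau_{t-1}\deg q_{t,j_t}\leq(1+\epsilon)(\sigma_1-1)\log s+c_\epsilon\sigma_2\log v.
\]
Summing over the at most $s$ sets $A$ gives the stated bound on $|\cE|$.

\emph{Step 4: The shield inequality.} For $\alpha\in\cS$ with support $A$, define a linear functional on polynomials by
\[
\ell_\alpha(u_\beta):=1[\beta_i=\alpha_i\text{ for all }i\in A]\;R_A(\supp\beta)\prod_{i\notin A}m_{\beta_i}.
\]
Expand $R_A$ as in Step 3. Terms with $|A\cup Z|>P$ vanish on all regressors. Each remaining term is a tensor product of univariate functionals, and acts as the expectation on every input outside $A\cup Z$. It thus annihilates $\psi_\beta$ unless $\supp\beta\subseteq A\cup Z$. Consequently, $\ell_\alpha(f_\bh)=0$ for $\bh\in\cV(\cE)$, that is,
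\[
h_\alpha=-\sum_{\beta:~\supp\beta\supsetneq A}h_\beta\,\ell_\alpha(u_\beta).
\]

Suppose first that $f_\bh$ involves only inputs in $V_0$. For given $\beta$ and $A$, at most one $\alpha$ with support $A$ has $\ell_\alpha(u_\beta)\neq0$. Summing absolute values over $\alpha\in\cS$ and using \eqref{eq:sum} gives $\|\bh_\cS\|_1\leq\|\bh\|_1/3$. Equivalently, $\|\bh_\cS\|_1\leq\|\bh_{\cS^c}\|_1/2$.

For general $\bh\in\cV(\cE)$, write $\bh=\bh'+\bh''$, where $\bh'$ collects the terms supported within $V_0$. Take the expectation of $f_\bh$ over the inputs outside $V_0$. This only deletes orthonormal coefficients, so the resulting vector lies in $\cV(\cE)$. It equals $\bh'+\be$ with $\|\be\|_1\leq\mu\|\bh''\|_1$. The case just treated yields
\[
\|\bh_\cS\|_1\leq\tfrac12\|\bh'_{\cS^c}\|_1+\|\be\|_1\leq\max\{\tfrac12,\mu\}\,\|\bh_{\cS^c}\|_1
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:limit}]
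Part (b) follows from Lemmas \ref{le:success} and \ref{le:tree}, using choice (i) and $\epsilon/3$ in place of $\epsilon$.

For (a), choose $d$ and $\vartheta$ so that $m:=|m_d|>0$ and
\[
\frac{1-m}{1+m}<\vartheta<\frac1{(1-\epsilon)\kappa}.
\]
Choose $b\in(0,m)$ so close to $m$ that $\frac1{1+m}-\frac b{1+b}<\vartheta$, and put
\[
\Phi(z):=\frac{z-m}{1-bz}.
\]
Then $|\Phi(-1)|>1>|\Phi(1)|$, and the derivative of $\log|\Phi(-R)|$ at $R=1$ is less than $\vartheta$. Hence, some $R\in(1,1/b)$ satisfies
\[
|\Phi(R)|<|\Phi(-R)|<R^\vartheta|\Phi(-1)|.
\]
The map $\Phi$ sends $|z|=R$ to the circle whose diameter has the real endpoints $\Phi(\pm R)$. Its maximum modulus on $|z|=R$ is therefore $|\Phi(-R)|$.

Write $\Phi^k=\sum_na_nz^n$ and $r:=\lfloor\vartheta k\rfloor$. Evaluating at $-1$ gives $\sum_n|a_n|\geq|\Phi(-1)|^k$. By Cauchy's estimate,
\[
\sum_{n>r}|a_n|\leq\frac{R^{-\vartheta k}|\Phi(-R)|^k}{1-1/R}=o\big(|\Phi(-1)|^k\big)\qquad\text{as }k\to\infty.
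\]
Fix $k$ so large that $r\geq\max\{1,1/\theta\}$ and this tail is below one third of $\sum_n|a_n|$. The products of $(z-m)^k$ with the Taylor polynomials of $(1-bz)^{-k}$ converge to $\Phi^k$ in the $\ell_1$ norm of coefficients. One of them, say $H$, thus has more than half of its coefficient norm in degrees at most $r$.

Put $P_0:=\max\{d\deg H,\,2k+1\}$. For $P\geq P_0$ and $L\geq s^\theta\geq s^{1/r}$, Lemma \ref{le:zero} gives $N^*\geq cs^{k/r}$. Finally, $k/r\geq1/\vartheta>(1-\epsilon)\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:order}]
The upper bound follows from Lemmas \ref{le:success} and \ref{le:tree} with $\epsilon=1$ and the better of the two choices.

For the lower bound, let $\mu=|m_d|$ with $d\leq2$, and put
\[
K:=\Big\lfloor\min\Big\{\sqrt{P/8},~\frac1{8\log(1/\mu)}\Big\}\Big\rfloor.
\]
Since $K+1\geq c_1\min\{\sqrt P,\kappa\}$, it suffices to show that $\omega_P\geq K+1$. This is trivial for $K=0$, so let $K\geq1$. Following \cite{Sp}, take the nodes $\mathcal N:=\{0,1\}\cup\{4i^2:1\leq i\leq K\}$, and define
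\[
H(z):=\sum_{n\in\mathcal N}a_nz^n,\qquad a_n:=\mu^{-n}\prod_{n'\in\mathcal N\setminus\{n\}}\frac1{n-n'}.
\]
A divided difference on $K+2$ nodes annihilates polynomials of degree at most $K$. Hence, $H$ has a zero of order at least $K+1$ at $\mu$. Its degree is $4K^2\leq P/d$.

For $1\leq i\leq K$, the product of $|i^2-l^2|$ over $l\in\{0,\ldots,K\}\setminus\{i\}$ equals $(K+i)!(K-i)!/2$. Moreover,
\[
\frac{(K!)^2}{(K+i)!(K-i)!}=\prod_{l=1}^i\Big(1-\frac i{K+l}\Big)\leq e^{-i^2/(2K)}\leq\mu^{4i^2}.
\]
It follows that
\[
\frac{|a_{4i^2}|}{|a_0|}=\frac{2\mu^{-4i^2}}{4i^2-1}\cdot\frac{(K!)^2}{(K+i)!(K-i)!}\leq\frac2{4i^2-1}.
\]
These ratios sum to less than one. Lemma \ref{le:zero} therefore applies with $r=1$ and $k=K+1$. Taking $L=s^{K+2}$ gives $N^*\geq cs^{K+1}$, and so $\omega_P\geq K+1$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
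\bibitem{KG} V. Kekatos and G. B. Giannakis, ``Sparse Volterra and polynomial regression models: Recoverability and estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 12, 2011; arXiv:1103.0769.
\bibitem{KKMR1} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{Proc. FOCS}, 2021.
\bibitem{KKMR2} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' arXiv:2402.15409, 2024.
\bibitem{KW} D. J. Kleitman and K. J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol. 41, 1982.
\bibitem{MS} A. Moitra and M. Saks, ``A polynomial time algorithm for lossy population recovery,'' in \emph{Proc. FOCS}, 2013.
\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol. 4, 1994.
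\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017; arXiv:1702.05574.
\bibitem{Ra} H. Rauhut, ``Compressive sensing and structured random matrices,'' in \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}. De Gruyter, 2010, pp. 1--92.
\bibitem{STW} H. Schaeffer, G. Tran, and R. Ward, ``Extracting sparse high-dimensional dynamics from limited data,'' \emph{SIAM J. Appl. Math.}, vol. 78, 2018; arXiv:1707.08528.
\bibitem{Sp} R. \v{S}palek, ``A dual polynomial for OR,'' arXiv:0803.4516, 2008.
\bibitem{Tu} Z. Tuza, ``Inequalities for two set systems with prescribed intersections,'' \emph{Graphs Combin.}, vol. 3, 1987.
\bibitem{WY} A. Wigderson and A. Yehudayoff, ``Population recovery and partial identification,'' in \emph{Proc. FOCS}, 2012.
\bibitem{Wo} P. Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol. 10, 2010.
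\end{thebibliography}
\end{document}
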